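# Latent Dimension versus Communication in Federated Recommendation with Missing Ratings

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated recommender learns an item matrix from ratings that stay on the clients. Liu et al. (CIKM 2024) state that their method RFRec, whose server only aggregates, reaches the global optimum in $O(\log\frac1\varepsilon)$ rounds. We ask how many latent factors any such protocol needs for this rate when ratings are missing.

Suppose the observed ratings have an exact rank-$d$ completion and the model has $r$ factors, where $d\le r\le d^2/4$ are fixed. With $m\ge1/\varepsilon$ items, reaching mean squared training error $\varepsilon$ takes $\tilde\Omega(m\varepsilon^{-\theta})$ aggregated bits in the worst case. The exponent $\theta$ is explicit, positive, and at least $(d-2\sqrt r)/r$. The bound allows arbitrary local computation and unbounded real factors.

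Conversely, if clients hold boundedly many ratings and computation is free, then $kd$ factors and $O(\varepsilon^{-1/k}\log\frac1\varepsilon)$ model-sized rounds suffice. For every fixed integer $k$, the optimal exponent at $r=kd$ therefore tends to $1/k$ as $d$ grows. For exact fitting of ratings in $\{-1,0,1\}$, we show that $\Omega(m^{d^2/(4r)})$ bits are necessary, while $\tilde O(m^{1+\gamma})$ bits suffice once $r$ is large enough in terms of $d$ and $\gamma>0$.

## 1 Introduction

Matrix factorization predicts a rating by the inner product of a user vector and an item vector. In a federated recommender system (FedRS), each client keeps its ratings and its user vector, and a server combines updates of the item matrix. Each round moves a whole item matrix, so the number of rounds is a central cost.

RFRec [1] gives each client a local item matrix, penalizes its distance from the average, and leaves the server nothing to do but aggregate. Its stated guarantee is convergence to the global optimum in $O(\log\frac1\varepsilon)$ rounds, whatever the number of items. The proof relies on a strong convexity lemma that is false (Section 3.4). A better method might still attain the rate, and a convincing lower bound has to allow for three kinds of improvement.

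**1) Better local work.** Clients could solve hard subproblems and encode their messages arbitrarily. Oracle lower bounds do not cover this.

**2) Clean data.** The observed ratings might have an exact rank-$d$ completion with bounded factors.

**3) Extra latent factors.** The model could use $r>d$ factors. Once $r\ge2d$, two parties can each fit their own ratings and stack the results, which defeats the usual two-party reductions.

In this paper, we prove a worst-case lower bound that allows for all three. Our contributions, for protocols whose server only aggregates, are as follows.

- **A lower bound up to quadratic overparameterization.** For fixed $d\le r\le d^2/4$ and $m\ge1/\varepsilon$, error $\varepsilon$ requires $\tilde\Omega(m\varepsilon^{-\theta})$ bits with $\theta=\theta(d,r)>0$ (Theorem 1). At the dimension $d=20$ used in [1], $\theta=0.9$ for $r=20$, and $\theta$ stays positive up to $r=109$. The bound carries over to the RFRec objective on observed ratings.
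- **An asymptotically matching protocol.** With at most $s$ ratings per client and free computation, $kd$ factors allow $O(ds\,\varepsilon^{-1/k}\log\frac1\varepsilon)$ rounds (Theorem 2). The two exponents differ by at most $2/\sqrt{kd}$. Taking $k\approx\log_2\frac1\varepsilon$ recovers the logarithmic rate.
- **Both regimes for exact fitting.** For ratings in $\{-1,0,1\}$, zero error requires $\Omega(m^{d^2/(4r)})$ bits. With free computation, $\tilde O(m^{1+\gamma})$ bits suffice for some $r=r(d,\gamma)$, however many clients and ratings there are (Theorem 3).

## 2 Preliminary

### 2.1 Recommender Systems

There are $n$ clients and $m$ items. Client $i$ holds a *record*: a nonempty set $S_i\subseteq[m]$ and ratings $R_{ij}\in[-1,1]$ for $j\in S_i$. The instance is *$d$-realizable* if there are $u_i,v_j\in\mathbb R^d$ with $R_{ij}=u_i^Tv_j$ for all observed ratings.

For an item matrix $V=(v_1,\dots,v_m)\in\mathbb R^{r\times m}$, let

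$$
\mathrm{err}_i(V)=\min_{u\in\mathbb R^r}\frac1{|S_i|}\sum_{j\in S_i}(R_{ij}-u^Tv_j)^2,\qquad \mathrm{MSE}(V)=\frac1n\sum_{i=1}^n\mathrm{err}_i(V).
$$

Taking $u=0$ shows that $\mathrm{err}_i(V)\le1$.

### 2.2 Federated Learning

An *aggregation protocol* has $T$ rounds and uses an abelian group of order at most $2^B$. In each round, every client computes a group element from its record, the earlier sums, and private or public coins. The server announces the sum of these elements. The output $V$ is a function of the sums and the public coins. Computation is unrestricted, and the cost is $TB$ bits.

This covers averaging of models or gradients in finite precision, with any local steps, control variates or added noise. A server that inspects individual uploads is excluded, since it could read every record in one round.

Rounds are *model-sized* if $B=O(rm\log(nm/\varepsilon))$. The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$, $\log m$ and $\log\frac1\varepsilon$.

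### 2.3 Standard Tools

- **(T1) Borsuk–Ulam [13].** A continuous odd map from the unit sphere of $\mathbb R^{r+1}$ to $\mathbb R^r$ has a zero.
- **(T2) Sampling [19, 20].** Take a finite probability space and a family of events of VC dimension at most $v\ge1$. For $\delta,\xi\le\frac12$, a sample of size $O(\frac1\delta(v\log\frac1\delta+\log\frac1\xi))$ meets every event of probability at least $\delta$, except with probability $\xi$. Also, a sample whose size exceeds a large constant times $v$ has positive probability of estimating every event's probability within $1/5$.
- **(T3) Sign patterns [21].** For $P\ge v$, any $P$ real polynomials of degree at most $\Delta$ in $v$ variables take at most $(8e\Delta P/v)^v$ sign patterns in $\{-,0,+\}^P$.

## 3 Methodology

We formulate the problem, describe the hard instances and the protocol, and then state the communication results. The proofs are in the Appendix.

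### 3.1 Problem Formulation

A protocol is *$\varepsilon$-accurate with $r$ factors* on a family of instances if, on each of them, it outputs $V\in\mathbb R^{r\times m}$ with $\mathrm{MSE}(V)\le\varepsilon$ with probability at least $2/3$. For $d\le r$, define

$$
\theta(d,r)=\max_{1\le\ell\le d}\ \frac{d+1-\ell-\lfloor r/\ell\rfloor}{r+1-\ell}.\tag{1}
$$

The numerator is positive exactly when $r<\ell(d+1-\ell)$. Hence $\theta>0$ if and only if $r<\lfloor(d+1)^2/4\rfloor$, which includes all $r\le d^2/4$. Choosing $\ell=\lceil\sqrt r\rceil$ gives

$$
\theta(d,r)\ge\frac{d-2\sqrt r}{r}\qquad(d\le r\le d^2/4).\tag{2}
$$

In the lower bounds, all constants may depend on $d$ and $r$.

### 3.2 Methods

#### 3.2.1 Hard instances

We first build a catalog of records that no model with $r$ factors can fit. Nevertheless, a random model with $d$ factors fits any given record with very high probability. When the numerator in (1) is positive, the failure probability is far below the reciprocal of the number of items. This is what pushes the communication above the size of the model.

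**Lemma 1 (Catalog).** *Fix $1\le\ell\le d\le r$. There are constants $C_1,M$ such that, for every large integer $b$, there is a set $\mathcal Z$ of $n_0=\Theta(b^{r+1-\ell})$ records on $m_0=O(b^{\lfloor r/\ell\rfloor})$ items with the following properties. Each record has $r+1$ ratings, all equal to $\pm1$, and:*

*(a) For every $V\in\mathbb R^{r\times m_0}$, some $z\in\mathcal Z$ has $\mathrm{err}_z(V)\ge\frac1{r+1}$.*

*(b) There is a random $H\in\mathbb R^{d\times m_0}$, with columns of norm at most $M$, that fits each fixed $z\in\mathcal Z$ with probability at least $1-C_1b^{-(d+1-\ell)}$. Here "fits" means that a user vector of norm at most $M$ reproduces the ratings exactly.*

Set

$$
N=\lfloor b^{d+1-\ell}/C_1\rfloor,\qquad L=\lceil\log_2(12n_0)\rceil,\qquad q=\frac1{2L},\qquad K=\lfloor m/m_0\rfloor .
$$

Draw independent copies $H_1,\dots,H_N$ of $H$, and let $\Lambda_z=\{e:H_e\text{ does not fit }z\}$. For each $z$,

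$$
\Pr[|\Lambda_z|\ge L]\le\binom NL N^{-L}\le\frac1{L!}\le\frac1{6n_0}.
$$

We can therefore fix the copies so that $|\Lambda_z|\le L$ for all $z$.

Form $K$ disjoint blocks of $m_0$ items, and leave any other items unrated. The clients are the triples $(p,\beta,z)\in[L]\times[K]\times\mathcal Z$, so $n=LKn_0$. The clients with first coordinate $p$ form *silo $p$*. The **hard distribution** is generated as follows.

1. For each block $\beta$, draw an independent uniform secret $a_\beta\in[N]$.
2. For each silo $p$, set $X_{p,\beta,a_\beta}=1$. Draw all other bits $X_{p,\beta,e}$, $e\in[N]$, independently with mean $q$.
3. Client $(p,\beta,z)$ rates the items of $z$ in block $\beta$. If $X_{p,\beta,e}=0$ for all $e\in\Lambda_z$, it gives the ratings of $z$, and we say that it *holds* $z$. Otherwise its ratings are all $0$.

A client that holds $z$ has $a_\beta\notin\Lambda_z$. So every instance is $d$-realizable, using $H_{a_\beta}$ on block $\beta$.

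By Lemma 1(a), an output $V$ fails on some catalog record $z$ in every block. If $V$ is accurate, then usually no client holds $z$, which places the secret in the short list $\Lambda_z$. The next lemma shows that producing such lists is expensive.

**Lemma 2 (Planted index).** *Let party $p\in[L]$ hold the bits $X_{p,\cdot,\cdot}$ drawn above. Suppose a deterministic blackboard protocol has at most $2^W$ transcripts, and the transcript determines sets $\Gamma_\beta\subseteq[N]$ of size at most $N/4$. If $\frac1K\sum_\beta\Pr[a_\beta\in\Gamma_\beta]\ge\frac12$, then $W\ge qKN/(32L)$.*

#### 3.2.2 The stacking protocol

The upper bound repeatedly fits a sample of the clients that are not yet served. Round each rating to the nearest multiple of a tolerance $\eta$. A matrix $V\in\mathbb R^{d\times m}$ *accepts* a client if the rounded record has error at most $\eta^2$.

> **Algorithm 1: Stacking**
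>
> **Input:** number of phases $k$, sample size $Q$, tolerance $\eta$.
>
> 1. Mark all clients active.
> 2. For $t=1,\dots,k$:
>    - Use aggregation to collect the rounded records of $Q$ independent uniform active clients, if any remain.
>    - By a fixed rule, choose $V^t\in\mathbb R^{d\times m}$ that accepts them all.
>    - Every client accepted by $V^t$ becomes inactive.
> 3. **Output** the $kd\times m$ matrix obtained by stacking $V^1,\dots,V^k$.

This protocol serves to show how sharp the lower bound is. It reveals the sampled records, and we do not claim that $V^t$ can be found efficiently.

### 3.3 Communication Results

**Proposition 1.** *Let $b$ be large, $m\ge m_0$, and $\varepsilon_0=1/(8(r+1)Ln_0)$. Every aggregation protocol that is $\varepsilon_0$-accurate with $r$ factors on the hard instances has $TB\ge KN/(64L^3)$.*

**Theorem 1 (Lower bound).** *Fix $d\le r<\lfloor(d+1)^2/4\rfloor$ and let $\theta=\theta(d,r)$. For every small enough $\varepsilon>0$ and every $m\ge1/\varepsilon$, there is a family of $d$-realizable instances with $n\le m/\varepsilon$ clients on which every $\varepsilon$-accurate aggregation protocol with $r$ factors satisfies*

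$$
TB=\Omega\!\left(\frac{m\,\varepsilon^{-\theta}}{\log^4(1/\varepsilon)}\right).
$$

*Each client rates a publicly known set of $r+1$ items, with ratings in $\{-1,0,1\}$. The realizing user and item vectors have norm $O(1)$.*

**Theorem 2 (Upper bound).** *Let $0<\varepsilon\le\frac12$, and let $k\le\log_2(2/\varepsilon)$ be a positive integer. On $d$-realizable instances with at most $s$ ratings per client, Algorithm 1 with suitable $Q$ and $\eta$ is $\varepsilon$-accurate with $kd$ factors. It uses*

$$
T=O\!\left(ds\,\varepsilon^{-1/k}\log\tfrac1\varepsilon\right),\qquad B=O\!\left(dm\log\tfrac{nm}\varepsilon\right),
$$

*where the constants are absolute.*

Together with (2), the two theorems give the following.

**Corollary 1 (Trade-off).** *Fix integers $k\ge1$, $d>4k$ and $s>kd$. Consider $d$-realizable instances with at most $s$ ratings per client, $m=\lceil1/\varepsilon\rceil$ items and at most $m/\varepsilon$ clients. The worst-case number $T^*$ of model-sized rounds needed for $\varepsilon$-accuracy with $kd$ factors satisfies*

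$$
\tilde\Omega\big(\varepsilon^{-1/k+2/\sqrt{kd}}\big)\ \le\ T^*\ \le\ \tilde O\big(\varepsilon^{-1/k}\big).
$$

Thus no constant inflation factor $k$ gives polylogarithmically many rounds for all $d$. In contrast, $k=\lfloor\log_2(2/\varepsilon)\rfloor$ in Theorem 2 gives $O(ds\log\frac1\varepsilon)$ rounds, independently of $m$ and $n$.

### 3.4 In-depth Analysis of the Regularized Objective

The objective in [1] is written for full rating vectors. Restricted to the observed ratings, it is

$$
F(x)=\sum_{i=1}^n\Big\{\sum_{j\in S_i}\big(R_{ij}-(u_i^TV_{(i)})_j\big)^2+\lambda_u\|u_i\|^2+\frac\lambda2\|V_{(i)}-\bar V\|^2\Big\}.
$$

Here $x=(u_i,V_{(i)})_{i\le n}$, the weights $\lambda,\lambda_u$ are positive, and $\bar V$ is the average of the local matrices.

This function is not convex on any ball around the origin unless all ratings vanish, even if no rating is missing. Indeed $F(-x)=F(x)$, so convexity would make $0$ a minimizer on the ball. Suppose $R_{ij}\ne0$. Set every local matrix to $t\,e_1e_j^T$, set $u_i=t^2R_{ij}e_1$, and set the other user vectors to zero. Then $F(x)-F(0)=-2t^3R_{ij}^2+O(t^4)$, which is negative for small $t>0$.

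The next lemma shows that, with missing ratings, neither a different analysis nor a different optimizer can restore the worst-case guarantee in the range of Theorem 1.

**Lemma 3.** *On a $d$-realizable instance with $r\ge d$ factors, $\inf F=0$. Moreover, every $x$ satisfies*

$$
\mathrm{MSE}(\bar V)\le\Big(1+\frac2{\lambda\lambda_u}\Big)\frac{F(x)}n .
$$

*The inequality also holds if $\bar V$ is replaced on both sides by any other server matrix.*

For fixed $\lambda$ and $\lambda_u$, Theorem 1 therefore applies to reaching $(F-\inf F)/n\le\varepsilon$. With $d=r=20$, this takes $\tilde\Omega(\varepsilon^{-0.9})$ model-sized rounds in the worst case (take $\ell=11$). Doubling the model to $r=40$ still leaves $\tilde\Omega(\varepsilon^{-9/34})$ rounds (take $\ell=7$).

### 3.5 Analysis of Exact Fitting

At zero error, we can also show that the polynomial overhead fades as $r$ grows.

**Theorem 3 (Exact fitting).** *Consider aggregation protocols on $d$-realizable instances with ratings in $\{-1,0,1\}$.*

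*(a) For fixed $d\le r$, a $0$-accurate protocol with $r$ factors needs $TB=\Omega(m^{d^2/(4r)})$ in the worst case, already for $n$ polynomial in $m$.*

*(b) For every $d$ and $\gamma>0$, there are $r=r(d,\gamma)$ and a $0$-accurate protocol with $r$ factors and $TB=O_{d,\gamma}(m^{1+\gamma}\log^3(2nm))$. The number of ratings per client is unrestricted.*

Part (b) stacks a bounded number of models and outputs low-degree monomials in their coordinates.

## 4 Related Works

Logarithmic round counts are known for federated completion of incoherent matrices with randomly observed entries [2]. Our observation patterns are worst-case, so there is no conflict. Hanzely et al. [3] prove lower bounds for the consensus penalty used by RFRec, for strongly convex losses and a restricted class of algorithms. Bit lower bounds for distributed PCA [4] and weighted low-rank approximation [5] are of the order of one solution description per party. Computational hardness with relaxed output rank is studied in [9, 10], for bounded or positive semidefinite completions.

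The closest lower bound is due to Kane, Livni, Moran and Yehudayoff [6]. They show that two-party proper learning can cost $\tilde\Omega(1/\varepsilon)$ on realizable data, and they trace this to a Helly-type parameter. Our reduction follows their idea of turning a failure of the Helly property into a set intersection problem. Proper learning corresponds to $r=d$. Exponents of the form $1/k$ occur in distributed boosting [7] and streaming set cover [8], and Algorithm 1 adapts that sample-and-discard method. To our knowledge, no earlier result gives a polynomial overhead over the model size for real matrix completion with output rank $r\ge2d$.

Several ingredients come from elsewhere. Lemma 1(a) is an instance of the Borsuk–Ulam method for sign rank [11, 12]. Lemma 1(b) uses a Tucker-type labeling [13], followed by the general-position step used for local colorings in index coding [14]. The new point is that a join of spheres makes the failure probability small *relative to the number of items*. Lemma 2 uses the information-complexity method [15] and a comparison with doubly intersecting inputs in the spirit of [16]. Theorem 3(b) uses the minimax and sparsification argument of Moran and Yehudayoff [17] and distinct-element sampling [18].

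## 5 Conclusion

We have shown that extra latent factors reduce the worst-case communication of federated recommendation only gradually. For realizable data with boundedly many ratings per client, $kd$ factors give a round exponent that tends to $1/k$ as $d$ grows. About $d\log_2\frac1\varepsilon$ factors permit logarithmically many rounds if computation is free.

Two gaps remain. When $r/d$ is a fixed non-integer and $d$ grows, the exponent is only located between $d/r$ and $1/\lfloor r/d\rfloor$. We also prove no polynomial round lower bound for $r\ge\lfloor(d+1)^2/4\rfloor$, while the dimension in Theorem 3(b) is exponential in a power of $d$.

## Appendix

### Proof of Lemma 1

**The catalog.** Write $r+1=D_1+\dots+D_\ell$ with $1\le D_g\le\lfloor r/\ell\rfloor+1$. Let $\Sigma_g$ be the boundary of $[-b,b]^{D_g}$, triangulated by the hyperplanes $x_i\in\mathbb Z$ and $x_i-x_j\in\mathbb Z$. This is the Freudenthal triangulation, and it is invariant under $x\mapsto-x$.

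The vertices of $\Sigma_g$ are the $O(b^{D_g-1})$ lattice points on the boundary. It has $2D_g!\,(2b)^{D_g-1}$ maximal simplices, each with $D_g$ vertices. Every simplex lies in a unit cube, so its diameter is at most $\tau=\sqrt{r+1}$ and it contains no antipodal pair.

Create one item for each antipodal pair of vertices of each $\Sigma_g$, and choose a representative of the pair. Given an item matrix, write $v_x$ for the vector of the item represented by $x$, and put $v_{-x}=-v_x$.

Create one record for each tuple $z=(\sigma_1,\dots,\sigma_\ell)$ of maximal simplices, with $\sigma_g$ in $\Sigma_g$. For each of the $r+1$ vertices $x$ of these simplices, the record rates the corresponding item $+1$ if $x$ is the representative, and $-1$ otherwise. Its total squared error at $u$ is then $\sum_{x\in z}(1-u^Tv_x)^2$. The stated sizes of $n_0$ and $m_0$ follow.

**Part (a).** The cones over the simplices of $\Sigma_g$ tile $\mathbb R^{D_g}$. Define $\phi_g:\mathbb R^{D_g}\to\mathbb R^r$ on each cone by

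$$
\phi_g\Big(\sum_x\alpha_xx\Big)=\sum_x\alpha_xv_x\qquad(\alpha_x\ge0).
$$

This map is continuous and odd. So is the map $(y_1,\dots,y_\ell)\mapsto\sum_g\phi_g(y_g)$ from $\mathbb R^{r+1}$ to $\mathbb R^r$.

By (T1), the latter map vanishes at a unit vector. Hence some record $z$ has weights $\alpha_x\ge0$, not all zero, with $\sum_{x\in z}\alpha_xv_x=0$. For every $u$, some $x\in z$ must then satisfy $u^Tv_x\le0$. This rating has squared error at least $1$.

**Part (b).** Fix $r+1$ vectors $w_{g,t}\in\mathbb R^d$, for $g\in[\ell]$ and $t\in[D_g]$, such that any $d$ of them are linearly independent. Points on the moment curve will do. Independently for each $g$, draw a uniformly random orthonormal basis $o_{g,1},\dots,o_{g,D_g}$ of $\mathbb R^{D_g}$.

The *level* of a vertex $x$ of $\Sigma_g$ is the least $t$ with $|\langle x,o_{g,t}\rangle|>\tau$. It exists when $b>r+1$, because $\|x\|\ge b>\tau\sqrt{D_g}$. For $x$ of level $t$, put

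$$
h_x=\operatorname{sign}\langle x,o_{g,t}\rangle\cdot w_{g,t}.
$$

Since $h_{-x}=-h_x$, this defines an item matrix $H$.

Fix $z=(\sigma_1,\dots,\sigma_\ell)$, and let $Y_g+1$ be the highest level in $\sigma_g$. Two vertices of $\sigma_g$ with the same level have the same sign, since otherwise their distance would exceed $2\tau$. The system $u^Th_x=1$, $x\in z$, therefore has at most $\ell+\sum_gY_g$ distinct equations, and they involve distinct vectors $w_{g,t}$.

If $\sum_gY_g\le d-\ell$, these equations are linearly independent and have a solution. The possible systems form a finite set that does not depend on $b$. So one constant $M$ bounds the solutions and the columns of $H$.

It remains to bound the tails of $Y_g$, which always satisfies $Y_g\le D_g-1$. Fix a vertex $x_0$ of $\sigma_g$ and let $1\le t\le D_g-1$. If $Y_g\ge t$, some vertex of $\sigma_g$ has its first $t$ coordinates in the random basis bounded by $\tau$. The first $t$ coordinates of $x_0/\|x_0\|$ are then bounded by $2\tau/b$.

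These are $t$ coordinates of a uniform point on the unit sphere. Their density is proportional to $(1-\|y\|^2)^{(D_g-t-2)/2}$, which is bounded near the origin. Hence $\Pr[Y_g\ge t]=O(b^{-t})$.

Failure requires $Y_g\ge t_g$ for all $g$, for some nonnegative integers $t_g$ with sum $d+1-\ell$. Independence and a union bound over the $O(1)$ choices give failure probability $O(b^{-(d+1-\ell)})$. ∎

### Proof of Lemma 2

Fix the secrets $a=(a_\beta)_\beta$. Given $a$, all input bits are independent. We compare three laws of the transcript:

- $P_a$ is its law given $a$.
- $P_a^{p,\beta,e}$ is its law when the bit $X_{p,\beta,e}$ is also forced to $1$.
- $P_a^{\beta,e}$ is its law when all $L$ bits $X_{\cdot,\beta,e}$ are forced to $1$.

Write $\mathrm{TV}$ for total variation distance.

The inputs that produce a transcript $\pi$ form a product set, so $P_a(\pi)=\prod_pf_p(\pi)$. On the support of $P_a$, forcing party $p$'s bit multiplies $f_p(\pi)$ by some $\rho_p(\pi)\ge0$ and leaves the other factors unchanged. Since $(1-\prod_p\rho_p)_+\le\sum_p(1-\rho_p)_+$,

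$$
\mathrm{TV}(P_a,P_a^{\beta,e})=\mathbb E_{P_a}\Big(1-\prod_p\rho_p\Big)_+\le\sum_p\mathrm{TV}(P_a,P_a^{p,\beta,e}).\tag{3}
$$

Let $I_{p,\beta,e}$ be the mutual information, in nats, between $X_{p,\beta,e}$ and the transcript for this value of $a$. By Pinsker's inequality,

$$
I_{p,\beta,e}\ge q\,\mathrm{KL}(P_a^{p,\beta,e}\,\|\,P_a)\ge2q\,\mathrm{TV}(P_a,P_a^{p,\beta,e})^2 .
$$

For $e=a_\beta$, all three terms are zero. The bits are independent, so $\sum_{p,\beta,e}I_{p,\beta,e}$ is at most the entropy of the transcript, which is at most $W$.

Now (3) and Cauchy–Schwarz give $\sum_{\beta,e}\mathrm{TV}(P_a,P_a^{\beta,e})^2\le LW/(2q)$. For independent uniform $a$, $\beta$ and $e$, it follows that

$$
\mathbb E\,\mathrm{TV}(P_a,P_a^{\beta,e})\le\kappa:=\sqrt{\frac{LW}{2qKN}} .
$$

Let $a'$ be $a$ with $a_\beta$ replaced by $e$. Then $P_a^{\beta,e}=P_{a'}^{\beta,a_\beta}$, and $(a',\beta,a_\beta)$ has the same law as $(a,\beta,e)$. The triangle inequality gives $\mathbb E\,\mathrm{TV}(P_a,P_{a'})\le2\kappa$.

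Consider the event $e\in\Gamma_\beta$. Under $P_{a'}$, its average probability is at least $\frac12$ by assumption. Under $P_a$, the index $e$ is independent of the transcript, so its average probability is at most $\frac14$. Thus $2\kappa\ge\frac14$, which is the claim. ∎

### Proof of Proposition 1

Fix all coins so that the protocol succeeds with probability at least $2/3$ under the hard distribution. The silos simulate each round by writing their partial sums on a blackboard. This gives at most $2^{LTB}$ transcripts.

From the output $V$, use Lemma 1(a) to select in each block $\beta$ a record $z_\beta$ with error at least $1/(r+1)$. Let $\Gamma_\beta=\Lambda_{z_\beta}$. For large $b$, we have $|\Gamma_\beta|\le L\le N/4$.

Call block $\beta$ *full* if every $z$ with $a_\beta\notin\Lambda_z$ is held by some client in that block. Given the secret, the silos hold such a $z$ independently, each with probability at least $1-qL=\frac12$. So a block fails to be full with probability at most $n_02^{-L}\le\frac1{12}$.

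Each block in which some client holds $z_\beta$ contributes at least $1/((r+1)n)=8\varepsilon_0/K$ to $\mathrm{MSE}(V)$. When the protocol succeeds, there are at most $K/8$ such blocks. In every other block that is full, $a_\beta\in\Gamma_\beta$. Therefore

$$
\frac1K\sum_\beta\Pr[a_\beta\in\Gamma_\beta]\ge\frac23\cdot\frac78-\frac1{12}=\frac12 .
$$

Lemma 2 gives $LTB\ge qKN/(32L)$. Substituting $q=1/(2L)$ finishes the proof. ∎

### Proof of Theorem 1

Take $\ell$ attaining the maximum in (1). We have $\varepsilon_0=\Theta(1/(b^{r+1-\ell}\log b))$. Let $b$ be the largest integer with $\varepsilon_0\ge\varepsilon$. Then

$$
b^{r+1-\ell}=\Theta\Big(\frac1{\varepsilon\log(1/\varepsilon)}\Big),\qquad L=\Theta\big(\log\tfrac1\varepsilon\big).
$$

Since $\theta>0$, we have $\lfloor r/\ell\rfloor<r+1-\ell$. Hence $m_0\le1/\varepsilon\le m$ for small $\varepsilon$, and so $K\ge m/(2m_0)$. Also $n=LKn_0\le m/\varepsilon$.

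Proposition 1 now yields

$$
TB=\Omega\Big(\frac{m\,b^{d+1-\ell-\lfloor r/\ell\rfloor}}{L^3}\Big)=\Omega\Big(\frac{m\,(\varepsilon\log\frac1\varepsilon)^{-\theta}}{\log^3\frac1\varepsilon}\Big).
$$

The stated bound follows because $\theta\le1$. The other properties hold by construction. ∎

### Proof of Theorem 2

If $kd\ge m$, the identity matrix padded with zeros fits every record. So assume $kd<m$. Let $\eta=\sqrt{\varepsilon/8}$ and $\delta=(\varepsilon/2)^{1/k}\le\frac12$. A realizing item matrix accepts every client, so $V^t$ always exists. By the triangle inequality, an accepted client has true error at most $4\eta^2=\varepsilon/2$.

**Sample size.** Fix a rounded record $(S,y)$. For $I\subseteq[d]$, let $G_I$ be the Gram determinant of the rows of $V$ indexed by $I$ and restricted to $S$, with $G_\emptyset=1$. Let $G_I'$ be the Gram determinant of these rows together with $y$.

When $G_I>0$, the squared distance from $y$ to the span of these rows is $G_I'/G_I$. So $V$ accepts exactly when some $I$ has $G_I>0$ and $G_I'-\eta^2|S|G_I\le0$. Acceptance is thus decided by the signs of $2^{d+1}$ polynomials of degree at most $2d$ in $dm$ variables.

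If $x\,dm$ clients are shattered and $x\ge1$, then (T3) gives $2^x\le16ed\,2^{d+1}x$. Hence $x=O(d)$, and the sets of rejected clients have VC dimension $O(d^2m)$.

Apply (T2) with $\xi=1/(6k)$, and recall that $k\le m$. For a suitable $Q=\Theta(d^2m\,\delta^{-1}\log\frac1\delta)$, a phase leaves at most a $\delta$ fraction of the active clients active, except with probability $1/(6k)$.

**Sampling by aggregation.** One round counts the active clients. Let their number be $n'\ge1$. Then use $6Q$ independent slots. In each slot, every active client independently sends a $1$ and its padded, rounded record with probability $1/n'$, and otherwise sends zeros.

The first coordinate of the sum equals $1$ with probability at least $1/e$. In that case, the slot contains the record of a uniform active client. By a Chernoff bound, at least $Q$ slots succeed, except with probability $e^{-Q/4}\le1/(6k)$. Every client can compute $V^t$ from the announced sums.

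**Cost and accuracy.** A slot consists of $2s+1$ integers of $O(\log(nm/\varepsilon))$ bits. Sending $dm$ integers per round, a phase takes $O(ds\,\delta^{-1}\log\frac1\delta)$ rounds. Since $k\log\frac1\delta=\log\frac2\varepsilon$ and $\delta^{-1}\le2\varepsilon^{-1/k}$, the total is as stated.

All phases succeed with probability at least $2/3$. Then at most a $\delta^k=\varepsilon/2$ fraction of clients remain active, each with error at most $1$. Every other client can use the rows of the matrix that accepted it, with error at most $\varepsilon/2$. Hence $\mathrm{MSE}\le\varepsilon$. ∎

### Proof of Lemma 3

Take realizing factors, padded with zeros to dimension $r$. Use $cV$ as every local matrix and $u_i/c$ as the user vectors. As $c\to\infty$, $F\to0$.

For the inequality, let $F_i$ be the $i$-th summand of $F$, and let $A_i$ be its squared residual. By the triangle inequality and Cauchy–Schwarz,

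$$
\mathrm{err}_i(\bar V)\le\big(\sqrt{A_i}+\|u_i\|\,\|V_{(i)}-\bar V\|\big)^2\le\Big(1+\frac{2\|u_i\|^2}\lambda\Big)F_i\le\Big(1+\frac{2F_i}{\lambda\lambda_u}\Big)F_i .
$$

If $F_i\le1$, this is at most $(1+\frac2{\lambda\lambda_u})F_i$. If $F_i>1$, the same bound follows from $\mathrm{err}_i\le1$. Averaging over $i$ proves the claim. The argument never used that $\bar V$ is the average. ∎

### Proof of Theorem 3

**Part (a).** Take $\ell=\lceil d/2\rceil$, and choose $b=\Theta(m^{1/\lfloor r/\ell\rfloor})$ so that $m_0\le m$. Proposition 1 gives $TB=\Omega(m^{\ell(d+1-\ell)/r}/\log^3m)$. The strict inequality $\ell(d+1-\ell)>d^2/4$ absorbs the logarithms.

**Part (b).** Here constants may depend on $d$ and $\gamma$. Choose an integer $f>d$ so large that, with $k=\lceil f/\gamma\rceil$,

$$
k\,f^d\,(3/4)^{f-d}<1.\tag{4}
$$

A *fragment* is the restriction of a record to between $1$ and $f$ of its items. Number the possible fragments by integers in $[(3m)^f]$.

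*Step 1: fit all fragments.* Run Algorithm 1 on the distinct fragments that occur, in place of the clients. Use exact fitting as the acceptance rule and put $\delta=\frac12(3m)^{-\gamma}$.

The analysis of Theorem 2 applies with $\eta=0$ and $Q=O(m^{1+\gamma}\log 2m)$. If all phases succeed, at most $(3m)^f\delta^k<1$ fragments remain active. Every fragment is then fitted by one of $V^1,\dots,V^k$.

To sample distinct fragments, let $J=\lceil f\log_2(3m)\rceil+1$. In each slot, public coins choose a uniform $h\in[J]$ and mark each number independently with probability $2^{-h}$. A client adds $(1,c,c^2)$ for each of its marked active fragments $c$.

By the equality case of Cauchy–Schwarz, the sums $(c_0,c_1,c_2)$ satisfy $c_0>0$ and $c_0c_2=c_1^2$ exactly when one distinct active fragment is marked. That fragment is $c_1/c_0$, and it is uniform by symmetry.

If $A\ge1$ fragments are active, some $h$ has $\frac14<A2^{-h}\le\frac12$. A slot therefore succeeds with probability at least $1/(8J)$. Thus $O(QJ)$ slots of $O(\log 2nm)$ bits per phase give overall success probability at least $2/3$, at the stated cost.

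*Step 2: write each record as a majority.* Assume that Step 1 succeeded, and fix a full record $(S,y)$. A *predictor* is a pair $(t,u)\in[k]\times\mathbb R^d$. It is correct on $j\in S$ if $u^Tv^t_j=y_j$.

We claim that, for every distribution $\nu$ on $S$, some predictor is correct with $\nu$-probability at least $3/4$. Draw $f$ independent items from $\nu$. Some $V^t$ fits the resulting fragment, and the vectors of some $d$ of the draws span those of all $f$ draws. The minimum-norm solution of these $d$ equations is then correct on all $f$ draws.

For fixed $t$ and a fixed choice of $d$ positions, this solution is independent of the other $f-d$ draws. If the claim failed, the event just described would have probability at most $kf^d(3/4)^{f-d}$. The event is certain, so this contradicts (4).

There are finitely many sets on which a predictor can be correct. The minimax theorem therefore gives a finitely supported distribution on predictors that is correct on each $j\in S$ with probability at least $3/4$.

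The predictors correct on $j$ form a possibly empty affine subspace in each of the $k$ copies of $\mathbb R^d$. A set shattered by affine subspaces is affinely independent, so these events have VC dimension at most $k(d+1)$. By (T2), there is a list of $P=O(kd)$ predictors, a strict majority of which is correct on each $j\in S$. We may take $P$ odd and the same for all records.

*Step 3: make the majority linear.* Let $\mathrm{Maj}$ be the multilinear polynomial that equals the majority function on $\{0,1\}^P$. Fix a majority of its arguments to a common value in $\{0,1\}$. What remains is a multilinear polynomial that is constant on the cube, and hence constant for all real arguments. Therefore

$$
\Phi(a_1,\dots,a_P)=\mathrm{Maj}\Big(\big(\tfrac{a_i^2+a_i}2\big)_{i}\Big)-\mathrm{Maj}\Big(\big(\tfrac{a_i^2-a_i}2\big)_{i}\Big)
$$

equals $c$ whenever a majority of the $a_i$ equal $c\in\{-1,0,1\}$.

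Substitute the $P$ predictions into $\Phi$. This gives one polynomial of degree at most $2P$ in the stacked vector $(v_j^1,\dots,v_j^k)\in\mathbb R^{kd}$, and its value is $y_j$ for every $j\in S$.

The protocol outputs, as the vector of item $j$, all monomials of degree at most $2P$ in this stacked vector. Each client uses the coefficients of its polynomial as its user vector. The fit is exact, and $r=\binom{kd+2P}{2P}=2^{O(kd)}$ depends only on $d$ and $\gamma$. ∎
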